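# How Much Replay Does Minimax Regret Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Replay-guided environment design curates randomly generated levels in order to train a minimax regret policy. Its guarantees take the regret of a level as given, but a curator only sees episodes. We determine how many episodes any algorithm must play on a single level to come within $\varepsilon$ of the minimax regret on all but a $\delta$ fraction of the levels of a black-box generator. Consider returns in $[0,1]$, mixtures of $N$ policies and small $\varepsilon,\delta$, and let $L=\ln(N/\delta)$. With unlimited levels, the worst-case answer is $\Theta(L/\sqrt\varepsilon)$. Below this threshold a robust policy is not identifiable. The threshold is attained by a curator that never estimates regret, a task that can require $\Omega(\sqrt N)$ episodes per level. We also find the exchange rate between replay and fresh levels. If $N/\delta\ge1/\varepsilon$ and the number $m$ of episodes per level lies between constant multiples of $L/\sqrt\varepsilon$ and $L/\varepsilon^2$, the worst-case number of levels needed is $\exp\Theta\big((L^4/(m\varepsilon^2))^{1/3}\big)$. Finally, we consider one-step tabular levels whose $S$ states and $A$ actions both exceed a polylogarithm of the level budget. With a sufficiently large polynomial budget, the answer becomes $\tilde\Theta(SA/\varepsilon^2)$, the cost of solving a level from scratch.

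## 1 Introduction

A reinforcement learning agent trained to do well on average over a family of environments can still do badly on many of them. Unsupervised Environment Design (UED) [1] addresses this by adapting the distribution of training environments, called *levels*, to the agent. Its usual target is a minimax regret policy, whose largest shortfall from the optimal return of a level is as small as possible.

Jiang et al. [3] argued that this target does not require a learned level designer. One can draw levels from a random generator and train only on those that a curator selects for replay. They proved that Nash equilibria of the resulting game are minimax regret policies, provided that the curator maximizes true regret. They also identified two gaps. Nothing guarantees that an equilibrium is reached, and true regret cannot be observed, so it must be replaced by a score computed from episodes. Rutherford et al. [4] later found that the standard scores track success rate more closely than regret, and the search for better scores continues [6, 7].

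This raises a question that does not depend on the choice of score: *how often must a level be replayed before the episodes contain enough information to find a minimax regret policy?* Average return can be optimized with one episode per level. Regret can be computed by solving each level separately. Replay-guided methods are designed to operate between these extremes, using many cheap levels and few episodes on each.

We call the largest number of episodes that an algorithm plays on one level its *replay depth*. We study it for black-box generators, bounded returns and finite policy classes. Our lower bounds allow any score, buffer, antagonist and student, and unlimited computation. With $N$, $L$, $\varepsilon$ and $\delta$ as above, our contributions are the following.

(i) We prove that the worst-case replay depth with unlimited levels is $\Theta(L/\sqrt\varepsilon)$. Between this threshold and order $L/\varepsilon^2$, and for $N/\delta\ge1/\varepsilon$, the logarithm of the number of levels needed follows a cube-root law (Theorem 1).

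(ii) We show that in large one-step tabular environments, a polynomial supply of levels saves only logarithmic factors in depth over solving levels from scratch. An unlimited supply reduces the depth from $\tilde\Theta(SA/\varepsilon^2)$ to $O(S\ln A/\sqrt\varepsilon)$ for fixed $\delta$, which is tight when $A\ge CS^3$ (Theorem 2).

(iii) We give one algorithm, Chebyshev Replay, that attains all the upper bounds. For a student that mixes policies, it reaches the target in finite time with no regret oracle and no equilibrium assumption (Theorem 3).

## 2 Background

### 2.1 Unsupervised Environment Design

An underspecified POMDP (UPOMDP) is a family of episodic POMDPs indexed by levels $\theta\in\Theta$, with common actions and observations. We assume that returns lie in $[0,1]$. Let $\Pi$ be a set of $N$ policies. The student plays a mixture $\pi\in\Delta(\Pi)$, drawing one member at the start of each episode. Writing $V^\theta(\pi)$ for its expected return, we set
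$$\mathrm{Reg}^\theta(\pi)=\max_{\pi'\in\Pi}V^\theta(\pi')-V^\theta(\pi).$$
A *generator* is a distribution $\mu$ on $\Theta$. Its minimax regret is
$$R^*=\min_{\pi\in\Delta(\Pi)}\ \operatorname*{ess\,sup}_{\theta\sim\mu}\ \mathrm{Reg}^\theta(\pi).$$
Sampling cannot find arbitrarily rare levels. We therefore call $\pi$ **robust** for $\mu$ if
$$\Pr_{\theta\sim\mu}\big[\mathrm{Reg}^\theta(\pi)>R^*+\varepsilon\big]\le\delta .$$
If every level has probability greater than $\delta$, this is the ordinary minimax regret guarantee up to $\varepsilon$.

Throughout, $0<\varepsilon\le1/32$ and $0<\delta\le1/50$. The symbols $c$ and $C$ denote positive absolute constants, and $(y)_+=\max(y,0)$.

### 2.2 Antagonists and Curators

PAIRED [1] replaces the optimal return in the definition of regret by the return of a second policy, the *antagonist* $\pi_B$. Prioritized Level Replay (PLR) [2] scores levels from a black-box generator and revisits those with high scores. Its robust variant $\mathrm{PLR}^\perp$ [3] uses the first visit to a level only for scoring, and updates the student only on replays. Common scores include positive value loss, MaxMC [3] and learnability [4]. Each depends on a level only through the episodes played on it.

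## 3 The Replay Depth of Minimax Regret

A *learner* knows the UPOMDP but not $\mu$. At each step it may draw an independent level $\theta\sim\mu$, or play an episode on any level drawn earlier and observe the trajectory. A level is an opaque handle, like a simulator seed. The learner cannot read $\theta$, and separate draws have separate handles. All choices may be adaptive and randomized. The learner *succeeds* if, for every $\mu$, it outputs a robust policy with probability at least $2/3$.

Let $m^*(n)$ be the least $m$ for which some successful learner draws at most $n$ levels and plays at most $m$ episodes on each. In $m^*(\infty)$ we only require that the learner halts almost surely. Let $n^*(m)$ be the least sufficient number of levels at depth $m$.

Our lower bounds use the one-step UPOMDP $\mathcal B_{S,A}$. A level is a table $\theta\in[0,1]^{S\times A}$. The agent observes a uniformly random state $s$, chooses an action $a$, and receives a Bernoulli reward with mean $\theta_{s,a}$. Here $\Pi$ consists of all $A^S$ deterministic policies, so the student is unrestricted.

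**Theorem 1.** *Let $N\ge14$ and $L=\ln(N/\delta)$. The upper bounds below hold for every UPOMDP with $|\Pi|=N$. The lower bounds hold for $\mathcal B_{1,N}$.*

*(a) With unlimited levels,*
$$\frac{L}{16\sqrt\varepsilon}<m^*(\infty)\le\frac{15L}{\sqrt\varepsilon}.$$

*(b) If $15L/\sqrt\varepsilon\le m\le cL/\varepsilon^2$ and $K=\big(L^4/(m\varepsilon^2)\big)^{1/3}$, then*
$$e^{cK}\le n^*(m)\le\varepsilon^{-2}e^{CK}.$$
*If also $N/\delta\ge1/\varepsilon$, the worst-case value of $\ln n^*(m)$ is $\Theta(K)$.*

The reason for the threshold is that $m$ episodes per level reveal only the first $m$ moments of the generator. A minimax regret policy must favor those levels on which a higher return is possible. Whether it is possible depends on the upper end of the distribution of rewards, and $m$ moments locate that end only to about $(L/m)^2$. In particular, no fixed amount of replay suffices for all policy classes, however many levels are generated.

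Part (b) gives the price of shallow replay. Within its range, dividing the depth by $r^3$ multiplies the logarithm of the number of levels by order $r$.

Since $N$ is usually exponential in the size of the environment, we next ask what is possible with fewer levels.

**Theorem 2.** *The following hold for $\mathcal B_{S,A}$.*

*(a) If $S\ge128\ln(16n)$ and $A\ge C\ln^3(16nS)$, then*
$$m^*(n)\ge\frac{c\,SA}{\varepsilon^2\ln^2(16nS)}.$$
*Conversely, for all $S\ge1$ and $A\ge2$, depth $C(SA\ln A+\ln(1/\delta))/\varepsilon^2$ suffices with $\mathrm{poly}(S,A,1/\varepsilon,1/\delta)$ levels.*

*(b) If $A\ge CS^3$, then*
$$m^*(\infty)=\Theta\!\left(\frac{S\ln A+\ln(1/\delta)}{\sqrt\varepsilon}\right).$$

Part (a) says that, for large $S$ and $A$, a successful learner with polynomially many levels must be prepared to play a level about as often as it would take to solve it. Part (b) shows that the logarithm in Theorem 1 can be polynomial in the size of the environment. Its proof also limits every score computed from a few episodes.

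**Corollary 1.** *If $A\ge CS^3$, there are a student and two distributions of levels in $\mathcal B_{S,A}$ with the following properties. Under the first, the student's regret is always at most $9/32$. Under the second, it is at least $14/32$ with probability at least $0.3$. Every score computed from fewer than $(S\ln A)/34$ episodes on a level has exactly the same distribution under both.*

All proofs are in Appendix A.

## 4 Curating Without Estimating Regret

### 4.1 The Cost of Estimating Regret

A natural route to an upper bound is to find a score whose mean approximates regret. In the worst case, this takes exponentially more replay than Theorem 1 allows.

**Proposition 1.** *There is a student in $\mathcal B_{1,N}$ for which any score with expectation within $1/3$ of the regret on every level needs $\Omega(\sqrt N)$ episodes per level.*

A curator needs less than such an estimate. It is enough to have a weight whose mean is never negative, is small when the antagonist's advantage is below a cutoff, and is very large when the advantage exceeds the cutoff by order $\varepsilon$. Chebyshev polynomials provide this growth at low degree.

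### 4.2 Chebyshev Replay

The algorithm has two components.

**Student.** We use a compact convex set $X\subset\mathbb R^d$ of diameter at most $D$ that parametrizes the mixtures linearly. That is, $V^\theta(x)=\langle g_\theta,x\rangle$, and $X$ and $\Delta(\Pi)$ give the same value functions. One episode on $\theta$ must yield a vector $\hat g$ with mean $g_\theta$ and $\|\hat g\|_2\le G$.

This is always possible with $X=\Delta(\Pi)$, $D=\sqrt2$ and $G=N$. Run a uniformly random policy $j$, observe its return $r$, and set $\hat g=Nr\,e_j$.

**Antagonist.** We use a routine that plays at most $m_0$ episodes on a level. On every level, with probability at least $\alpha$, it must return a policy $\pi_B\in\Pi$ of regret at most $\varepsilon/4$. A uniform guess has $m_0=0$ and $\alpha=1/N$.

Let $T_k$ be the Chebyshev polynomial of degree $k$, and define $c_0,\dots,c_k$ by
$$F(v)=(1+v)\,\frac{T_k(1+v)-1}{v}=\sum_{j=0}^kc_jv^j .$$

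> **Algorithm 1: Chebyshev Replay**
>
> Choose an odd $b$, a degree $k$ and a step size $\eta$. Initialize a student $x_1\in X$ and a cutoff $t_1\in[0,1]$. For $i=1,\dots,n$:
>
> 1. Draw $\theta\sim\mu$ and obtain an antagonist $\pi_B$.
> 2. Play $kb$ duels on $\theta$ without training. In each, run $\pi_B$ and $x_i$ once, obtain returns $r_B$ and $r$, and draw a sign in $\{\pm1\}$ with mean $(r_B-r-t_i)/2$.
> 3. Split the signs into $k$ groups of $b$, with majorities $Z_1,\dots,Z_k$. Compute the score $W=\frac{\varepsilon\sqrt b}{128}\sum_{j=0}^kc_jZ_1\cdots Z_j$.
> 4. Replay $\theta$ once to obtain $\hat g$, and then discard $\theta$.
> 5. Set $x_{i+1}=\mathrm{Proj}_X(x_i+\eta W\hat g)$ and $t_{i+1}=\mathrm{Proj}_{[0,1]}(t_i+\eta(W-1))$.
>
> Return $\bar x=\frac1n\sum_{i=1}^nx_i$.

As in $\mathrm{PLR}^\perp$, the student does not train on the episodes that first score a level. Here this makes $W$ and $\hat g$ conditionally independent. An individual score may be negative, although its mean is not.

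**Theorem 3.** *Take a student and an antagonist as above, and an odd $b\le\varepsilon^{-2}$. Set*
$$k=\left\lceil\frac{5\ln(14/(\alpha\delta))}{\varepsilon^{1/2}b^{1/4}}\right\rceil,\quad \Gamma=4^k(G+1),\quad n=\left\lceil\frac{64(D+1)^2\Gamma^2}{\varepsilon^2}\right\rceil,\quad \eta=\frac{D+1}{\Gamma\sqrt n}.$$
*Algorithm 1 has depth at most $m_0+2kb+1$. For every $\mu$, with probability at least $3/4$, its output is robust and satisfies*
$$\mathbb E_{\theta\sim\mu'}\,\mathrm{Reg}^\theta(\bar x)\le R^*+\varepsilon$$
*simultaneously for all test distributions $\mu'$ with $d\mu'/d\mu\le1/\delta$.*

The success probability $\alpha$ enters the depth only through a logarithm, so even a guessing antagonist is useful. Taking $b=1$ gives Theorem 1(a), and varying $b$ gives Theorem 1(b). An antagonist that solves each level gives the upper bound of Theorem 2(a).

## 5 Related Work

The guarantees of PAIRED [1] and $\mathrm{PLR}^\perp$ [3] describe equilibria. Monette et al. [5] prove convergence to a first-order stationary point of a regularized objective on a fixed finite set of levels. Rutherford et al. [4] study the failure of regret scores experimentally, and alternative scores are proposed in [4, 6, 7]. FARR [8] trains a separate best response on each level that it evaluates. Theorem 2(a) shows that a comparable per-level expense can be unavoidable. Agarwal and Zhang [9] analyze minimax regret in supervised learning, and Rajaraman et al. [10] prove benefits of autocurricula for reasoning with a verifier. To our knowledge, no earlier work determines the number of episodes per level that minimax regret requires.

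The closest statistical work concerns many tasks with few samples each. It includes learning mixtures of coins [11, 12], estimating the mass above a threshold [13], and learning a shared representation [14]. These problems concern a mixing distribution or an average loss. Ours requires a single decision that competes with the unknown optimum of each task.

Several of our tools are established. Moment matching with Chebyshev polynomials is used by Wu and Yang [15], among others. Proposition 1 is a direct application of Nisan and Szegedy [16]. The proof of Theorem 2(b) adapts two ideas from approximate degree: composing hard distributions, as in [17], and removing mass from unwanted inputs by a correction invisible to low-degree polynomials, as in [18]. The learned cutoff follows Rockafellar and Uryasev [19], and the update is online gradient descent [20].

## 6 Discussion

With a black-box generator, replay supplies information that fresh levels cannot replace. A modest amount is enough to identify a robust policy in principle, but Theorem 1(b) shows that the cost in levels is steep. With polynomially many levels, Theorem 2(a) rules out a general guarantee for any method that only plays each level a few times. Such methods need assumptions on the domain, or access to the level parameters.

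One sufficient assumption is $R^*=0$. A policy that nearly maximizes average return then has average regret near zero, and is robust by Markov's inequality. Our hard instances have $R^*\ge1/4$. Their levels make conflicting demands, which is when minimax regret differs from average return.

The lower bounds are worst-case statements and do not predict performance on a particular benchmark. Theorem 3 needs a linear parametrization, so it does not cover gradient descent on network weights. We have not optimized constants or run experiments. The exact depth for long-horizon tabular environments with few actions remains open.

## Appendix A: Theoretical Results

Sections A.1–A.3 prove the upper bounds. Section A.4 sets up the lower bounds, and Sections A.5–A.8 prove them.

### A.1 The Score

**Lemma 1.** *Use the parameters of Theorem 3 and let $M=1/(\alpha\delta)$. Then $|W|\le4^k/64$. Given $\theta,\pi_B,x_i,t_i$, the mean of $W$ is a function $\omega(y)$ of $y=V^\theta(\pi_B)-V^\theta(x_i)-t_i\in[-2,1]$, and*
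$$\omega(y)\ge0,\qquad y\,\omega(y)\ge-\frac\varepsilon8+M\Big(y-\frac\varepsilon4\Big)_+ .\tag{1}$$

*Proof.* Let $h(s)$ be the expected majority of $b$ independent signs with mean $s$. The function $h$ is odd, and
$$h'(s)=b\binom{b-1}{(b-1)/2}2^{-(b-1)}(1-s^2)^{(b-1)/2}.$$
Since $\binom{2r}{r}4^{-r}\ge1/(2\sqrt r)$ for $r\ge1$, we have $h'(0)\ge\sqrt{b/2}$. This also holds for $b=1$. For $0\le s\le b^{-1/2}$, Bernoulli's inequality gives $(1-s^2)^{(b-1)/2}\ge1/2$. Hence
$$h(s)\ge\tfrac13\min(\sqrt b\,s,1)\qquad(0\le s\le1).\tag{2}$$
Hoeffding's inequality gives $1-h(s)\le2e^{-bs^2/2}$. It follows that
$$\frac{s(1-h(s))}{h(s)}\le\frac4{\sqrt b}\qquad(0<s\le1).\tag{3}$$
Indeed, the left side is at most $3/\sqrt b$ when $s\le b^{-1/2}$. Otherwise it is at most $6se^{-bs^2/2}\le6e^{-1/2}/\sqrt b$.

All roots of $T_k(1+v)$ are negative, so its coefficients are positive, and so are the $c_j$. Put $\kappa=\varepsilon\sqrt b/128\le1/128$. Then
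$$|W|\le\kappa F(1)\le2\kappa T_k(2)\le4^k/64 .$$
Each duel has mean $y/2$ and the groups are independent, so $\omega(y)=\kappa F(h(y/2))$. This is nonnegative for $y\ge0$.

For $y<0$, put $s=|y|/2$. Since $|T_k|\le1$ on $[0,1]$,
$$0\le F(-h(s))\le\frac{2(1-h(s))}{h(s)}.$$
Thus $\omega(y)\ge0$, and (3) gives $|y|\omega(y)\le16\kappa/\sqrt b=\varepsilon/8$.

For $y\ge\varepsilon/4$, (2) gives $h(y/2)\ge v_0:=\varepsilon\sqrt b/24$. For $0\le v\le1/4$ we have
$$T_k(1+v)\ge\tfrac12(1+\sqrt{2v})^k\ge\tfrac12e^{k\sqrt v}.$$
The choice of $k$ therefore gives $T_k(1+v_0)\ge7M$. As $F$ increases on $[0,1]$,
$$\omega(y)\ge\frac\kappa{v_0}(7M-1)=\frac3{16}(7M-1)\ge M.$$
These cases together give (1). ∎

### A.2 Proof of Theorem 3

The idea is to compare the pair $z_i=(x_i,t_i)$ with $z^*=(x^*,R^*)$, where $x^*$ is a minimax regret policy. No antagonist can beat $x^*$ by more than $R^*$, so any larger advantage over the student gives a direction of progress.

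Step 5 is projected gradient descent on $X\times[0,1]$ with vectors $\nabla_i=(-W\hat g,\,1-W)$. This set has diameter at most $D+1$, and Lemma 1 gives $\|\nabla_i\|\le\Gamma$. Summing
$$2\eta\langle\nabla_i,z_i-z^*\rangle\le\|z_i-z^*\|^2-\|z_{i+1}-z^*\|^2+\eta^2\Gamma^2$$
yields
$$\sum_{i=1}^n\langle\nabla_i,z_i-z^*\rangle\le(D+1)\Gamma\sqrt n.\tag{4}$$

Given the earlier rounds, $\theta$ and $\pi_B$, the variables $W$ and $\hat g$ are independent. The $i$th summand therefore has conditional mean
$$t_i-R^*+\omega(y)\big(V^\theta(x^*)+R^*-V^\theta(x_i)-t_i\big)\ \ge\ t_i-R^*+y\,\omega(y).$$
The inequality uses $\omega\ge0$ and the fact that $V^\theta(x^*)+R^*\ge V^\theta(\pi_B)$ almost surely.

Define the convex function
$$\Psi(x,t)=t+\frac1\delta\,\mathbb E_{\theta\sim\mu}\big(\mathrm{Reg}^\theta(x)-t-\varepsilon/2\big)_+ .$$
On every level, $y\ge\mathrm{Reg}^\theta(x_i)-t_i-\varepsilon/4$ with probability at least $\alpha$. By (1),
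$$\mathbb E\big[\langle\nabla_i,z_i-z^*\rangle\mid\text{earlier rounds}\big]\ge\Psi(z_i)-R^*-\varepsilon/8 .$$
The sum in (4) minus the sum of these conditional means is a martingale with variance at most $n(D+1)^2\Gamma^2$. With probability at least $3/4$, its absolute value is at most $2(D+1)\Gamma\sqrt n$. On that event, Jensen's inequality gives, for the average cutoff $\bar t$,
$$\Psi(\bar x,\bar t)\le R^*+\frac\varepsilon8+\frac{3(D+1)\Gamma}{\sqrt n}\le R^*+\frac\varepsilon2 .$$
With $\tau=\bar t+\varepsilon/2$, this reads
$$\tau+\frac1\delta\,\mathbb E_\mu\big(\mathrm{Reg}^\theta(\bar x)-\tau\big)_+\le R^*+\varepsilon .\tag{5}$$

The left side bounds $\mathbb E_{\mu'}\mathrm{Reg}^\theta(\bar x)$ whenever $d\mu'/d\mu\le1/\delta$. Also, (5) gives $\tau\le R^*+\varepsilon$. If the regret exceeded $R^*+\varepsilon$ with probability greater than $\delta$, the expectation in (5) would exceed $\delta(R^*+\varepsilon-\tau)$, a contradiction. So $\bar x$ is robust. ∎

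### A.3 The Upper Bounds in Theorems 1 and 2

**Theorem 1.** Use $X=\Delta(\Pi)$ and the guessing antagonist. Since $N/\delta\ge700$, we have $L>6.5$ and $\ln(14N/\delta)\le1.41L$. For every odd $b\le\varepsilon^{-2}$, the depth is therefore at most
$$14.1\,Lb^{3/4}/\sqrt\varepsilon+3b\le15Lb^{3/4}/\sqrt\varepsilon .$$
Taking $b=1$ proves the upper bound in (a).

For (b), let $b$ be the largest odd integer not exceeding $(m\sqrt\varepsilon/(15L))^{4/3}$. It is at least a third of this quantity and at most $\varepsilon^{-2}$. The depth is then at most $m$, and $k=O(K)$. The number of levels is $O(N^216^k/\varepsilon^2)$. This is at most $\varepsilon^{-2}e^{CK}$ because $K\ge L$.

**Theorem 2.** The upper bound in (b) is Theorem 1(a) with $N=A^S$.

For (a), take $X=\Delta([A])^S$. Play a uniform action $a$ in the observed state $s$, receive $r$, and set $\hat g=Ar\,e_{s,a}$. This gives $D=\sqrt{2S}$ and $G=A$.

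The antagonist averages $m_0$ such vectors and returns the deterministic policy of largest estimated value. For a fixed deterministic policy, each one-episode estimate lies in $[0,A]$ and has variance at most $A$. Apply Bernstein's inequality and a union bound over the $A^S$ policies. For some $m_0=O(SA\ln A/\varepsilon^2)$, all estimates are accurate to $\varepsilon/8$ with probability at least $1/2$. So we may take $\alpha=1/2$.

Let $b$ be the largest odd integer not exceeding $\varepsilon^{-2}$. Then $k=O(\ln(1/\delta))$, and Theorem 3 gives the stated depth with $SA^2\varepsilon^{-2}\delta^{-O(1)}$ levels. ∎

### A.4 Tools for the Lower Bounds

We build levels of two types, between which the student must hedge. The correct hedge depends on which type has the higher optimal return.

In $\mathcal B_{S,A}$, put $J=\lfloor A/2\rfloor-1$. Label the actions by pairs consisting of a *sign* in $\{\pm\}$ and a *door* in $\{0,\dots,J\}$. If an action is left over, it always pays zero.

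A *filling* is an array $u\in[0,\frac12+8\varepsilon]^{S\times J}$, extended by $u_{s,0}=1/2$. In the level $(\sigma,u)$, action $(\sigma',a)$ in state $s$ has mean reward $u_{s,a}$ if $\sigma'=\sigma$, and zero otherwise. Call an entry *good* if it equals $\frac12+8\varepsilon$. Define
$$\beta(u)=\frac1S\sum_s\max_a\big(u_{s,a}-\tfrac12\big)_+,\qquad \gamma_\pi(u)=\frac1S\sum_{s,a}\pi(a\mid s)\big(u_{s,a}-\tfrac12\big)_+,$$
where $\pi(a\mid s)$ is the probability of choosing door $a$ with either sign. The optimal return of $(\sigma,u)$ is $\frac12+\beta(u)$.

Two distributions $P_0,P_1$ on fillings form a *hard pair* if:

- **(H0)** $\beta\le\varepsilon$ almost surely under $P_0$.
- **(H1)** $P_1[\beta-\gamma_\pi\ge6\varepsilon]>2\delta$ for every policy $\pi$.

Let $\mu_\sigma$ generate $(\sigma,u)$ with $u\sim P_1$ or $(-\sigma,u)$ with $u\sim P_0$, each with probability $1/2$. The sign of a level is uniform under both $\mu_+$ and $\mu_-$.

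**Lemma 2.** *For a hard pair, the transcripts of a successful learner under $\mu_+$ and $\mu_-$ have total variation distance at least $1/3$. If $P_0$ and $P_1$ give equal expectations to all polynomials in $u$ of degree at most $m$, then $m^*(\infty)>m$.*

*Proof.* Under $\mu_\sigma$, consider the policy that takes door $0$ and chooses sign $\sigma$ with probability $\frac12+7\varepsilon$. Its regret is at most $\frac14+4.5\varepsilon$ on both types of level, because $\beta\le8\varepsilon$ under $P_1$ and $\beta\le\varepsilon$ under $P_0$. Thus $R^*\le\frac14+4.5\varepsilon$.

Any policy $\pi$ chooses some sign $\sigma$ with probability at most $1/2$, averaged over states. Its return on $(\sigma,u)$ is then at most $\frac14+\gamma_\pi(u)$. By (H1), its regret is at least $\frac14+6\varepsilon>R^*+\varepsilon$ with $\mu_\sigma$-probability greater than $\delta$. So no policy is robust for both generators. The event that the output is robust for $\mu_+$ has probability at least $2/3$ under $\mu_+$ and at most $1/3$ under $\mu_-$. This proves the first claim.

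For the second, consider a learner of depth $m$, and condition on its internal randomness and on the signs of the levels. The probability of a finite transcript is a factor independent of the generator times a product over levels. Each term of the product is the expectation of at most $m$ factors of the form $u_{s,a}$ or $1-u_{s,a}$. These expectations agree under $P_0$ and $P_1$, so the two transcript distributions are equal. ∎

**Lemma 3.** *Let $I$ be a closed interval of length $w>0$, and let $u^\circ$ be a point at distance $\Delta>0$ from $I$. Let $k\ge0$ be an integer and $0<p\le\exp(-2k\sqrt{\Delta/w})$. There are finitely supported distributions $\nu$ on $I$ and $\nu^\circ$ on $I\cup\{u^\circ\}$ with equal moments up to order $k$ and $\nu^\circ(\{u^\circ\})=p$.*

*Proof.* The case $k=0$ is immediate. Otherwise, let $u_0<\dots<u_k$ be the extremal points of $T_k$ rescaled to $I$. Lagrange interpolation gives numbers $\ell_j$ with $f(u^\circ)=\sum_j\ell_jf(u_j)$ for every polynomial $f$ of degree at most $k$. They sum to $1$, and their signs alternate because $u^\circ\notin I$. Taking $f$ to be the rescaled $T_k$ gives
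$$\sum_j|\ell_j|=T_k(1+2\Delta/w)\le\exp\big(2k\sqrt{\Delta/w}\big)\le1/p .$$
Let $\nu$ put mass $p(\ell_j)_+$ on $u_j$. Let $\nu^\circ$ put mass $p(-\ell_j)_+$ on $u_j$ and mass $p$ on $u^\circ$. These measures have equal moments up to order $k$ and the same total mass, which is at most $1$. Add the missing mass to both at $u_0$. ∎

**Lemma 4.** *Suppose that each row of a random filling lacks a good entry with probability at most $e^{-3}$, and each entry exceeds $1/2$ with probability at most $1/20$. Then $\Pr[\beta-\gamma_\pi\ge6\varepsilon]\ge0.6$ for every $\pi$.*

*Proof.* The nonnegative variable $8\varepsilon-\beta+\gamma_\pi$ has mean at most $8\varepsilon(e^{-3}+1/20)\le0.8\varepsilon$. Apply Markov's inequality at $2\varepsilon$. ∎

### A.5 The Lower Bounds in Theorem 1

We hide a rare good door among doors whose rewards have the same low moments. We work with any $S$ and any $A\ge14$, and write $L=\ln(A/\delta)$ in this section. Theorem 1 is the case $S=1$, $A=N$.

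Here $J\ge\max(6,A/3)$. Put $p=8\delta/J$. Since $A/\delta\ge24^2$, we have $1/p\ge A/(24\delta)\ge e^{L/2}$.

For an integer $k\ge1$, set $w=128\varepsilon k^2/L^2$, and suppose that $w\le1/2$. Then $2k\sqrt{8\varepsilon/w}=L/2$, so Lemma 3 applies with $I=[\frac12-w,\frac12]$ and $u^\circ=\frac12+8\varepsilon$. Draw $J$ independent entries from $\nu$ for $P_0$, or from $\nu^\circ$ for $P_1$, and use this row in every state.

Under $P_0$ we have $\beta=0$, which gives (H0). For (H1), a policy gives average probability greater than $1/4$ to at most three doors. With probability at least
$$(J-3)p(1-p)^{J-1}\ge4\delta(1-8\delta)>2\delta,$$
exactly one door is good and it is not one of these. In that case $\beta=8\varepsilon$ and $\gamma_\pi\le2\varepsilon$. So the pair is hard.

**Part (a).** If $1\le m\le L/(16\sqrt\varepsilon)$, take $k=m$. Then $w\le1/2$, and $P_0,P_1$ agree on polynomials of degree at most $m$. Lemma 2 gives, for every $S$,
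$$m^*(\infty)>\frac{\ln(A/\delta)}{16\sqrt\varepsilon}.\tag{6}$$

**Part (b).** Let $S=1$ and $k=\lfloor K/110\rfloor$. If $m\le330^{-3}L/\varepsilon^2$, then $K\ge330L$. Hence $k\ge2L$ and $w\ge8\varepsilon$. Since $m\ge15L/\sqrt\varepsilon$, we have $K\le L/\sqrt\varepsilon$, and hence $w\le1/2$. Moreover,
$$4e^3mw^2=65536\,e^3(k/K)^3\,k\le k.\tag{7}$$

Encode $m$ rewards of a door with mean $(1+v)/2$ as $\xi\in\{\pm1\}^m$. Their density with respect to the uniform distribution is $\prod_i(1+v\xi_i)$. Under both $\nu$ and $\nu^\circ$ we have $|v|\le2w$, and the first $k$ moments of $v$ agree. By Parseval's identity and (7), the squared $L^2$ distance between the two mixture densities is at most
$$4\sum_{j>k}\binom mj(2w)^{2j}\le4\sum_{j>k}\Big(\frac{4emw^2}{j}\Big)^j\le4\sum_{j>k}e^{-2j}\le e^{-2k}.$$
Their total variation distance is therefore at most $e^{-k}/2$.

Give the learner the signs of $n$ levels and $m$ independent rewards from each of their $nJ$ doors. This suffices to simulate any run of depth $m$. Given the signs, the doors are independent. The distance between the data under $\mu_+$ and $\mu_-$ is thus at most $nJe^{-k}/2$. By Lemma 2, success requires
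$$n\ge e^k/N\ge e^{k/2}\ge e^{cK}.\qquad∎$$

### A.6 The Lower Bound in Theorem 2(a)

We now hide good doors independently in each state. The following lemma controls an adaptive search within one state.

**Lemma 5.** *Suppose that each of $J$ doors independently has mean $\frac12+8\varepsilon$ with probability $p$, and mean $\frac12$ otherwise. Let $0<\lambda\le1$. Consider an adaptive strategy that makes at most $q\le\lambda^2J/(4096\varepsilon^2)$ pulls. The probability $f(p)$ of any event determined by its transcript is a polynomial satisfying $|f(p)|\le e^{\lambda J|p|}$ for all complex $p$.*

*Proof.* Let $\mathbb E_0$ denote expectation when all means are $1/2$. Let $\ell_a$ be the likelihood ratio, from the rewards seen so far, for door $a$ being good. It starts at $1$. Under $\mathbb E_0$, each pull of $a$ multiplies it by $1\pm16\varepsilon$ with equal probabilities. For the event $E$ in question,
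$$f(p)=\mathbb E_0\Big[\mathbf 1_E\prod_a\big(1+p(\ell_a-1)\big)\Big],$$
with the ratios evaluated at the end of the run. Define
$$\phi(\ell)=\begin{cases}\big((\ell-1)^2+\lambda^2\big)/(2\lambda),&|\ell-1|\le\lambda,\\ |\ell-1|,&\text{otherwise.}\end{cases}$$
Then $\phi(\ell)\ge|\ell-1|$ and $\phi(1)=\lambda/2$. Also, $\phi'$ is $(1/\lambda)$-Lipschitz and $\phi$ is affine on $[2,\infty)$.

Consider a pull of door $a$. If $\ell_a\ge4$, both possible new values are at least $2$, so the expected change in $\phi(\ell_a)$ is zero. Otherwise it is at most $(64\varepsilon)^2/(2\lambda)=2048\varepsilon^2/\lambda$.

Let $Y=\prod_a(1+|p|\phi(\ell_a))$. Every factor is at least $1$, so each pull multiplies $Y$ by at most $1+2048|p|\varepsilon^2/\lambda$ in conditional expectation. Therefore
$$|f(p)|\le\mathbb E_0Y\le\exp\Big(|p|\Big(\frac{\lambda J}2+\frac{2048\varepsilon^2q}\lambda\Big)\Big)\le e^{\lambda J|p|}.\qquad∎$$

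**The hard pair.** Set
$$k=\lceil\ln(16nS)\rceil,\qquad \lambda=\frac1{23000k},\qquad q=\Big\lfloor\frac{\lambda^2J}{4096\varepsilon^2}\Big\rfloor,$$
$$p_-=\frac3J,\qquad p_+=(1+1024k^2)p_-\le\frac{3075k^2}J.$$
For large enough $C$, the assumption on $A$ gives $p_+\le1/20$ and $q\ge k$.

Apply Lemma 3 with $I=[p_-,p_+]$ and $u^\circ=0$, noting that $15/16\le e^{-1/16}$. We obtain $\rho_1$ on $I$ and $\rho_0$ on $I\cup\{0\}$, with equal moments up to order $k$ and $\rho_0(\{0\})=15/16$.

To sample $P_1$, draw $p_s\sim\rho_1$ independently for each state. Make each entry of row $s$ good independently with probability $p_s$, and set the other entries to $1/2$. Lemma 4 gives (H1).

Define $\tilde P_0$ in the same way from $\rho_0$. Let $P_0$ be $\tilde P_0$ conditioned on at most $S/8$ of the $p_s$ being nonzero. Then (H0) holds. By Hoeffding's inequality, $P_0$ and $\tilde P_0$ have total variation distance at most $e^{-S/128}$.

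**One state.** Write $f(p)=\sum_jf_jp^j$ for a polynomial from Lemma 5. On the circle $|p|=e^2p_+$ we have $\lambda J|p|\le k$. Cauchy's estimate gives $|f_j|\le e^k(e^2p_+)^{-j}$. Consequently,
$$\Big|\int f\,d\rho_1-\int f\,d\rho_0\Big|\le\sum_{j>k}|f_j|p_+^j\le e^k\sum_{j>k}e^{-2j}\le e^{-k}.\tag{8}$$

**All states and levels.** Suppose that $m\le Sq/e^2$. Replacing $P_0$ by $\tilde P_0$ in both generators changes the distance between transcripts by at most $2ne^{-S/128}\le1/8$.

Draw in advance the signs of the $n$ levels and the states of the first $m$ episodes on each. These have the same distribution under both generators. A given state occurs more than $q$ times on a given level with probability at most $(em/(Sq))^q\le e^{-k}$. So the probability that this happens anywhere is at most $nSe^{-k}\le1/16$.

Condition on signs and state sequences for which it does not happen. The $nS$ rows are independent, and changing the generator exchanges $\rho_0$ and $\rho_1$ in every row. Make these exchanges one at a time. In each exchange, the learner together with all the other rows is a randomized strategy that pulls the row in question at most $q$ times. By (8), each exchange contributes at most $e^{-k}$, for a total of at most $1/16$.

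The distance between transcripts is thus at most $1/4$, and Lemma 2 rules out success. Hence
$$m^*(n)>\frac{Sq}{e^2}\ge\frac{c\,SA}{\varepsilon^2\ln^2(16nS)}.\qquad∎$$

### A.7 The Lower Bound in Theorem 2(b)

With unlimited levels, even the small error caused by conditioning in A.6 could be detected. We therefore match moments exactly. We attach a hidden bit to each entry, so that the learner must read order $S$ bits and each bit takes order $\ln A/\sqrt\varepsilon$ pulls to read.

**Hidden bits.** Put $d=\lfloor S/8\rfloor$, $\zeta=6^{-8}$ and $p_-=\zeta^2/(8S^2)$. Apply Lemma 3 with $I=[p_-,1]$, $u^\circ=0$ and $k=S$. Since $2S\sqrt{p_-/(1-p_-)}\le\zeta$, we obtain $\rho_1$ on $I$ and $\rho_0$ on $I\cup\{0\}$, with equal moments up to order $S$ and $\rho_0(\{0\})=1-\zeta$.

Define $Q_i$ on arrays $z\in\{0,1\}^{S\times J}$ as follows. Independently for each row, draw $p_s\sim\rho_i$ and fill the row with independent Bernoulli$(p_s)$ bits. Any $d$ bits have the same joint distribution under $Q_0$ and $Q_1$.

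Call $z$ *sparse* if it has at most $d$ nonzero rows. Then
$$Q_0[z\text{ is not sparse}]\le2^S\zeta^{d+1}\le3^{-S}.\tag{9}$$

**Exact sparsity.** For $U\subseteq[S]$, let $z^U$ be $z$ with the rows outside $U$ set to zero. If $f$ depends on at most $d$ rows, Möbius inversion gives
$$f(z)=\sum_{T\subseteq[S],\,|T|\le d}\ \sum_{U\subseteq T}(-1)^{|T\setminus U|}f(z^U).\tag{10}$$
Larger sets $T$ contribute nothing, because they contain a row that $f$ ignores. The right side has at most $3^S$ terms, and each is evaluated at a sparse array.

Integrate (10) over the non-sparse part of $Q_0$. The positive and negative terms define nonnegative measures $\chi_+$ and $\chi_-$ on sparse arrays, which do not depend on $f$. By (9), the total mass $|\chi_-|$ is at most $1$. Let $Q_0^{\rm sp}$ be the restriction of $Q_0$ to sparse arrays. Then $Q_0^{\rm sp}+\chi_+-\chi_-$ and $Q_0$ give the same integral to every such $f$. It follows that
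$$Q_0'=\frac{Q_0^{\rm sp}+\chi_+}{1+|\chi_-|},\qquad Q_1'=\frac{Q_1+\chi_-}{1+|\chi_-|}$$
are probability distributions that agree on every set of $d$ bits. Moreover, $Q_0'$ is supported on sparse arrays, and $Q_1'\ge Q_1/2$.

**Rewards.** Put $p=3/(p_-J)$. Since $J\ge A/3$ and $A\ge CS^3$, a large enough $C$ gives
$$1/p\ge\zeta^2A/(72S^2)\ge20A^{1/3}.$$
Let $j=\lfloor\ln(1/p)/(8\sqrt\varepsilon)\rfloor$. Lemma 3, with $I=[0,\frac12]$ and $u^\circ=\frac12+8\varepsilon$, gives $\nu$ and $\nu^\circ$ with equal moments up to order $j$ and $\nu^\circ(\{u^\circ\})=p$.

To sample $P_i$, draw $z\sim Q_i'$. Then draw the entries $u_{s,a}$ independently, from $\nu$ where $z_{s,a}=0$ and from $\nu^\circ$ where $z_{s,a}=1$.

Sparsity gives (H0). If $z\sim Q_1$, then given $p_s$ the entries of row $s$ are good independently with probability $p_sp\in[3/J,1/20]$, and all other entries are at most $1/2$. Lemma 4 and $Q_1'\ge Q_1/2$ give
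$$P_1[\beta-\gamma_\pi\ge6\varepsilon]\ge0.3,\tag{11}$$
which implies (H1).

A monomial in $u$ of degree less than $(d+1)(j+1)$ has at most $d$ variables with exponent greater than $j$. Its expectation given $z$ depends only on the bits of those variables. It therefore has the same expectation under $P_0$ and $P_1$. By Lemma 2,
$$m^*(\infty)\ge(d+1)(j+1)\ge\frac{S\ln A}{192\sqrt\varepsilon}.$$
Together with (6), this proves the lower bound. ∎

### A.8 Consequences for Scores

*Proof of Corollary 1.* Take the pair from A.7 with $\varepsilon=1/32$, and use the levels $(+,u)$ with $u\sim P_0$ or $u\sim P_1$. The student chooses door $0$ and a uniform sign, so its regret is $\frac14+\beta(u)$. The two regret bounds follow from (H0) and (11). Since $192/\sqrt{32}<34$, the distributions agree on polynomials of degree less than $(S\ln A)/34$. As in Lemma 2, transcripts of that many episodes are identically distributed, and so is any function of them. ∎

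*Proof of Proposition 1.* Consider the deterministic levels $\theta=(0,z)$ with $z\in\{0,1\}^{N-1}$, and let the student take the first action. Its regret is $\mathrm{OR}(z)$. With its internal randomness fixed, a score that uses $m$ episodes is a decision tree of depth at most $m$ in $z$. Its expectation is therefore a polynomial of degree at most $m$ on the cube. Nisan and Szegedy [16] proved that every real polynomial within $1/3$ of $\mathrm{OR}$ on all of $\{0,1\}^r$ has degree $\Omega(\sqrt r)$. Hence $m=\Omega(\sqrt N)$. ∎
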